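# Explicit and Exactly Symmetric Schemes without Parasitism for SDEs on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Reversible solvers give exact gradients of neural SDEs in constant memory. Those in use carry an auxiliary state, and have either an unstable forward sweep or a reverse sweep that amplifies errors exponentially in the number of steps. *Explicit and Effectively Symmetric (EES)* schemes avoid both defects by giving up exact reversibility. We show that it need not be given up. We first prove that the dilemma is forced on every differentiable scheme that has a rest state and uses fewer vector field evaluations than the dimension. We then escape it in two ways, on any complete Riemannian manifold and at a cost independent of the dimension. A nonlinear rescaling of the auxiliary state makes an EES scheme exactly symmetric at twice its cost. It preserves the order, cancels parasitic growth, and retains as much of the stability domain as desired. A second construction, with a compact auxiliary state, gives exactly symmetric explicit schemes of every order whose local error bound holds for every auxiliary state, and hence for all time in both directions.

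## 1 Introduction

Training a *neural stochastic differential equation* means differentiating through a solver, often on a curved state space. Storing the trajectory takes memory proportional to the number of steps, checkpointing adds recomputation, and the continuous adjoint returns an inexact gradient. An *algebraically reversible* solver avoids these costs, because each state can be rebuilt in closed form from the next.

The obstacle is *parasitism*. An explicit Runge–Kutta scheme cannot be symmetric, so reversible solvers add an auxiliary state. In the basic examples its discrepancy $v$ from the solution obeys $\dot v=-f'(y)v$, up to an alternating sign. It therefore grows fastest when the equation is most stable. Butcher, Hill and Norton [9] proved that a symmetric general linear method without this defect must be implicit.

Shmelev, Thompson and Salvi [1] respond by relaxing reversibility. They extend the EES schemes of [2] to SDEs and Lie groups, and note that auxiliary-state solvers have no evident manifold version. Experiments on diffusion models [8] show the same conflict: exactly reversible solvers lose stability, while EES reconstructions deteriorate on irregular fields.

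This leaves the question of whether one scheme can be explicit, exactly symmetric and stable, on a curved space and at a cost independent of the dimension. We answer it affirmatively, through three contributions.

1. **A barrier.** We prove that forward stability and a stable reverse sweep are incompatible for a broad class of nonlinear solvers, whatever the size of their auxiliary state (Theorem 3.1).
2. **Stable and exactly symmetric EES schemes.** We bypass the barrier with a Lipschitz rescaling that prescribes the parasitic growth rate (Theorems 3.2 and 3.3). The symmetrised EES(2,5) scheme is stable for every symmetric linear system with scaled spectrum in $[-3,0)$. The interval of EES(2,5) itself ends near $-3.09$.
3. **No parasitism at any order.** We construct exactly symmetric explicit schemes of every order whose accuracy is uniform in the auxiliary state (Theorem 3.4).

To our knowledge, these are the first explicit, exactly symmetric schemes for general vector fields that are free of parasitism at a dimension-independent cost.

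Section 2 fixes the setting and reviews earlier work. Section 3 presents the results, Section 4 works out examples, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2 Preliminaries

**Setting.** Let $\mathcal M$ be a complete Riemannian manifold of dimension $d$, and consider
$$dy=\sum_{i=0}^q f_i(y)\circ dX^i_t,\qquad X^0_t=t,$$
with smooth vector fields $f_i$. For an increment $X\in\mathbb R^{q+1}$, write $F_X=\sum_iX^if_i$, and let $\varphi_X$ be its time-one flow. One *evaluation* returns the $f_i$ at one point. Geodesics are assumed computable. A scheme $\Psi_X$ is *symmetric* if $\Psi_{-X}=\Psi_X^{-1}$.

**Existing reversible solvers.** Reversible Heun [3] and the asynchronous leapfrog [4] are bounded on $\dot y=\alpha y$ only for $h\alpha\in[-i,i]$. The McCallum–Foster (MCF) methods [5], and the Rex solvers built on them [6], gain a stability domain from a coupling constant $\lambda<1$. Their reverse sweep then amplifies errors by $\lambda^{-n}$ over $n$ steps, even for $\dot y=0$. For this reason [5] recommends $\lambda\in[0.99,0.999]$. Within general linear methods, parasitism can be controlled by composition or by designing the growth parameters to vanish [10].

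**EES schemes.** A *base scheme* is a map $\Phi_X(y)=\exp_y\xi_X(y)$, with $\xi$ smooth and $\xi_0=0$. It has order $p\ge1$ and antisymmetric order $m$ if, locally uniformly,
$$\operatorname{dist}(\Phi_Xy,\varphi_Xy)=O(|X|^{p+1}),\qquad \operatorname{dist}(\Phi_{-X}\Phi_Xy,y)=O(|X|^{m+1}).$$
The three-stage EES(2,5) scheme has $p=2$, $m=5$ and stability polynomial
$$R(z)=1+z+\tfrac12z^2+\tfrac18z^3.$$
Its lift to homogeneous spaces has the same orders [1]; see [11] for such lifts at any order. Every scheme of even order has $m\ge p+1$. On a general manifold, $m$ fixed-point iterations of the geodesic midpoint rule give antisymmetric order $m$.

## 3 Explicit and Exactly Symmetric Schemes on Riemannian Manifolds

**A barrier for differentiable schemes.** Consider $\dot y=f(y)$ in $\mathbb R^d$, and put $g=hf$. A *$C^1$ scheme with $s$ evaluations* has a state $x\in\mathbb R^N$, with $N$ arbitrary, and the form
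$$k_j=g\big(q_j(x,k_1,\dots,k_{j-1})\big),\qquad \Psi^g(x)=\psi(x,k_1,\dots,k_s),$$
for $C^1$ maps $q_j$ and $\psi$. We use three properties of such schemes.

- The scheme is *algebraically reversible* if another such scheme $\bar\Psi$, with any number of evaluations, satisfies $\bar\Psi^g\circ\Psi^g=\mathrm{id}$ for all smooth $g$ with small Lipschitz constant.
- A *rest state* is a point $x_*$ fixed by $\Psi^g$ for every linear $g(y)=Zy$. We write $\Lambda(Z)$ for the Jacobian of $\Psi^g$ there.
- The scheme has *convergent gradients* if for each $A$ there are matrices $P_n,Q_n$ with $P_n\Lambda(A/n)^{nk}Q_n\to e^{kA}$ for all integers $k\ge0$.

**Theorem 3.1.** *Let an algebraically reversible $C^1$ scheme have a rest state and convergent gradients, and use $s<d$ evaluations. Then at least one of the following holds.*

*(a) $\Lambda(Z)$ has spectral radius greater than $1$ for symmetric negative definite matrices $Z$ of arbitrarily small norm.*

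*(b) $\Lambda(0)^{-1}$ has spectral radius greater than $1$.*

*If $\Psi^{-g}=(\Psi^g)^{-1}$, then (a) holds.*

Reversible Heun falls under (a), and the MCF methods with $\lambda<1$ under (b). The proof, in Appendix A, adapts the observation that a polynomial map with polynomial inverse has constant Jacobian determinant [16]. The bound on $s$ is sharp to within one evaluation (Appendix B).

To keep the cost independent of $d$, we must therefore give up differentiability at the rest state, or the rest state itself. Both routes succeed.

**Rescaled symmetric schemes.** Fix a base scheme, a gain $\kappa\ge1$, a damping rate $\gamma\ge0$ and a probe length $\ell\in(0,1]$. For a unit vector $u\in T_y\mathcal M$ and $c(t)=\exp_y(tu)$, set
$$b^\ell_F(y,u)=\frac{\langle\dot c(\ell),F(c(\ell))\rangle-\langle u,F(y)\rangle}{\ell}.$$
This is the average of $\langle\dot c,\nabla_{\dot c}F\rangle$ over $[0,\ell]$. Put
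$$\chi=(\kappa-1)\,b^\ell_{f_0}-\gamma,\qquad a_X=b^\ell_{F_X}+X^0\chi .$$
Define three bijections of $T\mathcal M$:
$$\Gamma_X(y,v)=\big(y,e^{a_X(y,v/|v|)/2}\,v\big),\qquad \Sigma_X(y,v)=(y,v+\xi_X(y)),\qquad J(y,v)=(c(1),-\dot c(1)).$$
Here $\Gamma_X(y,0)=(y,0)$, and $c(t)=\exp_y(tv)$ in the definition of $J$. The *rescaled symmetric scheme* $\mathrm{RS}[\Phi]$ is
$$\Psi_X=\Gamma_X\circ\Sigma_{-X}^{-1}\circ J\circ\Sigma_X\circ\Gamma_X, \tag{1}$$
started from $v_0=0$ unless stated otherwise. In $\mathbb R^d$, one step $(y,v)\mapsto(y',v')$ reads
$$w=e^{a_X(y,v/|v|)/2}v,\qquad y'=\Phi_X(y)+w,\qquad r=y-\Phi_{-X}(y'),\qquad v'=e^{a_X(y',r/|r|)/2}r. \tag{2}$$
Consecutive steps share the first stage and the probe. An $s$-stage base therefore costs $2s$ evaluations per step, as in the MCF methods.

**Proposition 3.1.** *$\Psi_{-X}=\Psi_X^{-1}$ for every $X$.*

*Proof.* The map $\Gamma_X$ preserves the direction of $v$, and $a_{-X}=-a_X$. Hence $\Gamma_X^{-1}=\Gamma_{-X}$. Also $J^2=\mathrm{id}$. Inverting (1) factor by factor gives $\Psi_{-X}$. ∎

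The idea is that only the *length* of $v$ needs to be controlled. The middle factors of (1) multiply it by about $1-\langle u,\nabla_uF_X\rangle$. One probe measures this number, and $\Gamma_X$ replaces it by the chosen rate $\chi$. Because the direction is unchanged, the probe can be repeated on the way back.

*Remark.* With a constant factor, (2) is essentially the bidirectional recursion BDIA [7]. Constant damping of the leapfrog mode goes back to the Robert–Asselin filter [14]. Holding a norm fixed by a Rayleigh quotient is the mechanism of the isokinetic thermostat [15]. Our contribution is to use this mechanism as an exactly invertible step that removes parasitism.

**Stability.** The scheme is nonlinear even on linear systems, so scalar test equations do not determine its stability. Let the base be an explicit Runge–Kutta scheme with stability polynomial $R$. Put $\mathcal D=\{z:\operatorname{Re}z<0,\ |R(z)|<1\}$, and
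$$H(z)=\frac{|\overline{R(z)}-R(-z)|+|1-R(z)R(-z)|}{1-|R(z)|^2},\qquad \mathcal D_\kappa=\{z\in\mathcal D:H(z)<e^{-\kappa\operatorname{Re}z}\}.$$
We call the scheme *stable* for $\dot y=Ay$ if $|y_n|+|v_n|\le C\varrho^n(|y_0|+|v_0|)$ for some $\varrho<1$ and all initial states.

**Theorem 3.2.** *Let $\gamma=0$, $Z=hA$ and $S=(Z+Z^T)/2$.*

*(i) $\mathrm{RS}[\Phi]$ is stable if $R(Z)$ has spectral radius less than $1$ and*
$$\sup_{|\zeta|=1}\big\|e^{\kappa S}(I-\zeta R(-Z))(\zeta I-R(Z))^{-1}\big\|<1.$$
*In particular, it is stable for every normal $Z$ with spectrum in $\mathcal D_\kappa$, in every dimension.*

*(ii) The sets $\mathcal D_\kappa$ increase to $\mathcal D$ as $\kappa\to\infty$. If $m\ge2$, $\kappa>1$ and $\vartheta<\pi/2$, then $\mathcal D_\kappa$ contains all sufficiently small $z\ne0$ with $|\arg(-z)|\le\vartheta$.*

*(iii) If $m\ge2$, $\kappa>1$ and all eigenvalues of $A$ have negative real part, then $\mathrm{RS}[\Phi]$ is stable for all sufficiently small $h>0$.*

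The proof, in Appendix B, combines Jensen's inequality with a small-gain argument [17]. The choice $\kappa=2$, $\gamma=0$ requires no knowledge of $A$.

**Parasitic growth.** We return to nonlinear equations on $\mathcal M$. For a compact set $K$, let $K_1$ be its closed $1$-neighbourhood.

**Theorem 3.3.** *Let $m\ge2$ and let $K$ be compact. There are $C,c>0$ with the following property. Suppose that $|X_n|\le\Delta\le c$, that $\ell\le\Delta^2$, and that $X^0_n\chi\le\omega$ on all unit vectors over $K_1$. Then*
$$|v_n|\le B_n:=C\Delta^{m+1}\sum_{j<n}e^{j(\omega+C\Delta^3)},$$
*provided $y_j\in K$ and $B_j\le\Delta^2$ for all $j<n$. If also $y_n\in K$ and $B_n\le\Delta^2$, then $\operatorname{dist}(y_{n+1},\Phi_{X_n}y_n)\le C|v_n|$.*

The proof is in Appendix C. It also allows $K=\mathbb R^d$ for a Runge–Kutta base, when the $f_i$ and all their derivatives are bounded.

Now let $m\ge5$, and let $\Delta$ and $\Delta^3/h$ be small, where $h=|X_n^0|$. This covers ODEs and all drivers of Hölder exponent above $1/3$. In each of the following cases $B_n=O(\Delta^{m-2})$, so the condition $B_j\le\Delta^2$ holds automatically.

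- **Neutral schemes.** For $\kappa=1$ and $\gamma=0$, we have $|v_n|=O(n\Delta^{m+1})$ for $n\le\Delta^{-3}$, in either time direction and for any vector fields.
- **All time.** If $X_n^0=h$ and $\chi\le-\mu<0$, then $|v_n|=O(\Delta^{m+1}/h)$ uniformly in $n$. This holds for any vector fields if $\kappa=1$ and $\gamma=\mu$. It also holds for $\kappa=2$ and $\gamma=0$ if $\langle u,\nabla_uf_0\rangle\le-\mu$ for all unit $u$.
- **Bounded time.** For any $\kappa$ and $\gamma$, we have $|v_n|=O(\Delta^{m+1}/h)$ for $nh\le T$.

**Backpropagation.** The reverse sweep applies $\Psi_{-X}$ and differentiates one step at a time. The map $\Gamma_X$ is smooth for $v\ne0$ and locally Lipschitz everywhere. We next show that the conditioning of this sweep does not deteriorate as $h\to0$. On $\mathbb R^{2d}$, use the norm $\|(y,v)\|^2=|y+v/2|^2+|v|^2$.

**Proposition 3.2.** *Let $\mathcal M=\mathbb R^d$, with an explicit Runge–Kutta base.*

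*(i) Let $f_0$ be merely $L$-Lipschitz, let the noise be additive, and let $|X^0|(L+\gamma)\le1$. If the auxiliary components of $x$ and $\Psi_Xx$ have length at most $\ell$, then for every $\bar x$,*
$$\|\Psi_X\bar x-\Psi_Xx\|\le\big(1+C(L+\gamma)|X^0|\big)\|\bar x-x\|.$$
*Here $C$ depends only on $\kappa$ and the tableau.*

*(ii) Let the $f_i$ and all their derivatives be bounded, and let $m\ge5$. Let $X_n=(h,\beta_n)$, with $\beta_n$ independent and centred, $\mathbb E|\beta_n|^2=O(h)$ and $|X_n|\le\Delta$. Take $\ell\le\Delta^2$ and $|v_0|=\Delta^3$. If $\Delta$ and $\Delta^3/h$ are small enough, then the Jacobian $Q$ of the reverse sweep between any two times in $[0,T]$ exists and satisfies $\mathbb E\|Q\|^2\le C_T$, uniformly in $h$.*

In case (i), errors of size $\eta$ in each of $n$ reverse steps accumulate to at most $n\eta\,e^{C(L+\gamma)T}$. No factor $\lambda^{-n}$ appears.

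**Compact auxiliary states.** The neutral bound above holds for long but finite times, and the all-time bound prefers one time direction. Both restrictions disappear if we give up the rest state. Consider the sphere bundle
$$\mathcal E=\{(y,v,\sigma):v\in T_y\mathcal M,\ \sigma\in\mathbb R,\ |v|^2+\sigma^2=1\},\qquad \pi(y,v,\sigma)=y.$$

**Theorem 3.4.** *For every $p$ there is a number $s(p)$, independent of $\mathcal M$, $d$ and the $f_i$, with the following property. There are diffeomorphisms $\Psi_X$ of $\mathcal E$, each composed of at most $s(p)$ geodesic steps and closed-form maps using one evaluation, such that:*

*(i) $\Psi_{-X}=\Psi_X^{-1}$;*

*(ii) for every compact $K$, all small $X$ and every $x\in\pi^{-1}(K)$,*
$$\operatorname{dist}(\pi\Psi_Xx,\varphi_X\pi x)\le C|X|^{p+1};$$

*(iii) there are smooth vector fields $W_i$ on $\mathcal E$, projecting to $f_i$, such that $\Psi_X$ is within $O(|X|^{p+1})$ of the time-one flow of $\sum_iX^iW_i$, locally uniformly in $C^1$.*

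By (ii), no evolution of the auxiliary state, including its corruption by rounding, can spoil the local accuracy. By (iii), the scheme and its inverse are ordinary one-step methods for a smooth equation on $\mathcal E$, accurate together with their Jacobians.

The proof, in Appendix D, writes each $W_i$ as a sum of three Lie brackets of explicitly solvable fields. It then uses commutator product formulas in the manner of Chow [18]; see also [19].

**Global errors.** Let $\varphi_{j,n}=\varphi_{X_{n-1}}\circ\dots\circ\varphi_{X_j}$ be the flow driven by the piecewise linear interpolation of $X$. If $\operatorname{dist}(y_{j+1},\varphi_{X_j}y_j)\le\eta$ for all $j$, then telescoping gives
$$\operatorname{dist}(y_n,\varphi_{0,n}y_0)\le\eta\sum_{j=1}^n\operatorname{Lip}\varphi_{j,n}. \tag{3}$$
We may take $\eta=O(\Delta^{p+1})$ in Theorem 3.4, and $\eta=O(\Delta^{p+1}+\Delta^{m+1}/h)$ in the last two cases after Theorem 3.3. The global error is thus governed by the sensitivity of the equation alone.

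For ODEs, $\mathrm{RS}[\Phi]$ has order $p$ whenever $m\ge\max(5,p+1)$. This includes EES(2,5) and every base of even order $p\ge4$.

Suppose in addition that $\langle u,f_0'u\rangle\le-\mu$ on $\mathbb R^d$ for all unit $u$. Then $\operatorname{Lip}\varphi_{j,n}\le e^{-\mu(n-j)h}$, and the exact solution is bounded. Take $K$ to contain its $1$-neighbourhood; induction in (3) keeps $y_n$ in $K$. The error is then $O(h^p)$ *uniformly for all $n\ge0$*, both for $\mathrm{RS}[\Phi]$ with $\kappa=2$ and in Theorem 3.4.

For an $\alpha$-Hölder driver with $\alpha>1/3$, RS[EES(2,5)] has $\eta=O(h^{3\alpha})$. On a compact manifold and a bounded time interval, the Lipschitz constants in (3) are bounded in terms of the rough path norm of the interpolated driver [13, Chapters 10–11]. When that norm is bounded in $h$, the error is $O(h^{3\alpha-1})$ plus the Wong–Zakai error. This is the rate obtained for the base scheme in [1, 12].

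## 4 Examples

All calculations below are analytic and use the EES(2,5) base with $\gamma=0$.

**The real stability interval.** Take $\kappa=2$ and $0<x\le3$. On this interval $R(-x)$ decreases from $1$ to $-7/8$. By Appendix B, $H(-x)$ is the larger of
$$\frac{R(x)-1}{1-R(-x)}=1+\frac{x}{1-x/2+x^2/8}\qquad\text{and}\qquad\frac{1+R(x)}{1+R(-x)}=1+\frac{2x+x^3/4}{1+R(-x)}.$$
The first is at most $1+2x<e^{2x}$. The second is increasing in $x$, and satisfies the following bounds.

- For $x\le2$, it is at most $1+2x+x^3/4<e^{2x}$.
- For $2\le x\le5/2$, it is less than $15<e^4$.
- For $5/2\le x\le3$, it is at most $103<e^5$.

Hence $[-3,0)\subset\mathcal D_2$.

| Method | Eval. / step | Exact reversal | Real stability interval | Reverse amplification for $\dot y=0$ |
|---|---|---|---|---|
| Reversible Heun | 1 | yes | empty | bounded |
| MCF Euler | 2 | yes | $(\lambda-1,0)$ | $\lambda^{-n}$ |
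| EES(2,5) | 3 | no | $(-3.087\ldots,0)$ | bounded |
| RS[EES(2,5)], $\kappa=2$ | 6 | yes | contains $[-3,0)$ | bounded |

**Mean-square stability.** Consider $dy=\alpha y\,dt+\beta y\circ dW$ in $\mathbb C$. Put $z=\alpha h+\beta\,\delta W$, where $\delta W$ is the Brownian increment, and $g=\exp\frac12\operatorname{Re}(\kappa\alpha h+\beta\,\delta W)$. Then (2) becomes
$$y'=R(z)y+gv,\qquad v'=g\,\tfrac{z^6}{64}\,y-g^2R(-z)v.$$
By independence and Minkowski's inequality, the scheme is mean-square stable if the matrix of $L^2$ norms
$$\begin{pmatrix}\|R(z)\|&\|g\|\\ \|gz^6/64\|&\|g^2R(-z)\|\end{pmatrix}$$
has spectral radius less than $1$.

If $\operatorname{Re}\alpha<0$, all entries but the first vanish as $\kappa\to\infty$. So the scheme is mean-square stable for large $\kappa$ whenever EES(2,5) is.

For $\kappa=2$, the diagonal entries are $1+h(\operatorname{Re}\alpha+(\operatorname{Re}\beta)^2)+o(h)$ and $1+h\operatorname{Re}\alpha+o(h)$. The off-diagonal product is $O(h^3)$. The scheme is therefore mean-square stable for small $h$ whenever the equation is.

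## 5 Conclusions, limitations and future work

Explicitness, exact symmetry and stability are compatible, on every complete Riemannian manifold and at a cost independent of the dimension. Theorem 3.1 explains why the familiar constructions could not achieve this.

**Limitations.** We report no numerical experiments. Our large-step stability results concern linear equations. The nonlinear results are asymptotic and require smooth fields, apart from exact symmetry and Proposition 3.2(i). The constants $s(p)$ are large, so Theorem 3.4 is an existence result. Finally, reversing a strongly dissipative flow over a long time remains ill-conditioned, and our conditioning bounds may exceed those of the flow itself.

**Future directions.** It would be useful to find short product formulas for Theorem 3.4, to extend Theorem 3.3 to an Euler base, and to combine either construction with adaptive steps.

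## Appendix A. The Barrier

*Proof of Theorem 3.1.* Run $\Psi^0$ and $\bar\Psi^0$ from $x_*$. Let $p_1,\dots,p_l$ be the distinct points at which they evaluate $g$. If a smooth $g$ vanishes at these points, both schemes make the same evaluations as for $g=0$, and both return $x_*$. By the chain rule,
$$\det D\Psi^g(x_*)=P(B),\qquad \det D\bar\Psi^g(x_*)=\bar P(B),\qquad B=(g'(p_1),\dots,g'(p_l)),$$
for fixed polynomials $P$ and $\bar P$.

Using bump functions, every small $B$ is realised by such a $g$ with small Lipschitz constant. Hence $P\bar P=1$ near $0$, and therefore identically. So $P$ is constant.

The formula for $D\Psi^g(x_*)$ involves only the points used by the forward scheme. It is valid for every smooth $g$ vanishing at those points. There are at most $s<d$ of them, so some unit vector $u$ is orthogonal to them all. With $A=-uu^T$, we obtain
$$\det\Lambda(tA)=\det\Lambda(0)\qquad\text{for all }t. \tag{4}$$

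Suppose that (a) and (b) both fail. Failure of (b) gives $|\det\Lambda(0)|\ge1$. Since $\Lambda$ is continuous, failure of (a) shows that $\Lambda(tA)$ has spectral radius at most $1$ for small $t>0$. By (4), all its eigenvalues then lie on the unit circle.

For large $n$, the characteristic polynomial $\Pi_n$ of $\Lambda(A/n)^n$ is thus monic of degree $N$, with all roots on the unit circle. A subsequence converges to a polynomial $\Pi$ with the same properties. By Cayley–Hamilton,
$$P_n\,\Pi_n\big(\Lambda(A/n)^n\big)\,Q_n=0.$$
Convergence of gradients gives $\Pi(e^A)=0$. Hence $\Pi(e^{-1})=0$, a contradiction.

Finally, symmetry gives $\Lambda(0)^2=I$, which excludes (b). ∎

## Appendix B. Linear Stability

*Proof of Theorem 3.2.* Write $R=R(Z)$, $R_-=R(-Z)$ and $E=I-R_-R$. Here $a_X(y,u)=\kappa\langle u,Su\rangle$. With $u_n=r_n/|r_n|$, the scheme (2) becomes
$$y_{n+1}=Ry_n+w_n,\qquad r_n=Ey_n-R_-w_n,\qquad w_{n+1}=e^{\kappa\langle u_n,Su_n\rangle}r_n .$$

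**(i)** Jensen's inequality for the spectral measure of $S$ gives $e^{2\kappa\langle u,Su\rangle}\le\langle u,e^{2\kappa S}u\rangle$. Therefore
$$|w_{n+1}|\le|e^{\kappa S}r_n|. \tag{5}$$
For $y_0=0$, the map $(w_n)\mapsto(e^{\kappa S}r_n)$ is linear and causal, with transfer function
$$e^{\kappa S}\big(E(\zeta I-R)^{-1}-R_-\big)=e^{\kappa S}(I-\zeta R_-)(\zeta I-R)^{-1}.$$
Let $\tau<1$ be the supremum of its norm on the unit circle. A nonzero $y_0$ adds the square-summable sequence $e^{\kappa S}ER^ny_0$. Parseval's identity and (5) give
$$\Big(\sum_{n=1}^{k+1}|w_n|^2\Big)^{1/2}\le C|y_0|+\tau\Big(\sum_{n=0}^{k}|w_n|^2\Big)^{1/2}.$$
It follows that $\sum_n(|y_n|^2+|w_n|^2)\le C(|y_0|^2+|w_0|^2)$.

The same bound applies from any starting index. The tails $t_n$ of this series therefore satisfy $t_n\le C(t_n-t_{n+1})$, and so decay geometrically. Since $|v_n|$ and $|w_n|$ are comparable, the scheme is stable.

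If $Z$ is normal, the transfer function is unitarily diagonalisable. For an eigenvalue $z$, the map $\zeta\mapsto(1-\zeta R(-z))/(\zeta-R(z))$ sends the unit circle to the circle with centre and radius
$$\frac{\overline{R(z)}-R(-z)}{1-|R(z)|^2}\qquad\text{and}\qquad\frac{|1-R(z)R(-z)|}{1-|R(z)|^2}.$$
Its maximum modulus is therefore $H(z)$. For real $z$, this is attained at $\zeta=\pm1$.

**(ii)** The first claim holds because $H$ is finite on $\mathcal D$. In the sector, $1-|R(z)|\ge c|z|$ for small $z$, while $1-R(z)R(-z)=O(|z|^3)$. Thus
$$H(z)\le|R(-z)|+\frac{|1-R(z)R(-z)|}{1-|R(z)|}=1-\operatorname{Re}z+O(|z|^2).$$
Hence $H(z)e^{\kappa\operatorname{Re}z}\le1+(\kappa-1)\operatorname{Re}z+O(|z|^2)<1$.

**(iii)** Choose an inner product with $\langle v,Av\rangle_P\le-c\|v\|_P^2$ for some $c>0$. Put
$$U(v)=|v|^\kappa\|v\|_P^{1-\kappa},\qquad U(0)=0.$$
This function is even, homogeneous of degree one, smooth away from $0$, Lipschitz, and comparable to $|v|$. The rescaling is Lipschitz and $E=O(h^3)$, so
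$$v'=-(v+hY(v))+O(h^2|v|+h^3|y|),\qquad Y(v)=\kappa\frac{\langle v,Av\rangle}{|v|^2}v-Av.$$
Along $\dot v=Y(v)$, direct differentiation gives
$$\frac{d}{dt}\log U=(\kappa-1)\frac{\langle v,Av\rangle_P}{\|v\|_P^2}\le-(\kappa-1)c.$$
For small $h$ and some $c_1>0$, it follows that
$$U(v')\le(1-c_1h)U(v)+Ch^3\|y\|_P,\qquad \|y'\|_P\le(1-c_1h)\|y\|_P+CU(v).$$
The comparison matrix has spectral radius $1-c_1h+Ch^{3/2}$, which is less than $1$ for small $h$. ∎

*Remark (sharpness of Theorem 3.1).* With $e_i$ the coordinate vectors, consider
$$y_{n+1}=y_n+g(y_n)+\delta_n\big(y_{n-1}-y_n+g(y_n)\big),\qquad \delta_n=\exp\Big(2\sum_i\big(g_i(y_n+e_i)-g_i(y_n)\big)\Big).$$
This two-step scheme is smooth, algebraically reversible, consistent and zero-stable, with $\Lambda(0)^2=I$. It uses $d+1$ evaluations. For symmetric $Z<0$ we have $\delta_n=e^{2\operatorname{tr}Z}$, so (5) holds with an Euler base and $\kappa=2$. For that base, $H(-x)=(2+x)/(2-x)<e^{2x}$ on $(0,1]$. Hence neither (a) nor (b) holds.

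## Appendix C. Parasitic Growth and Conditioning

### C.1 A one-step estimate

**Lemma C.1.** *Let $m\ge2$, $y\in K$, and let $|X|$ and $|v|$ be small. Write $(y',v')=\Psi_X(y,v)$, and let $u,u'$ be the directions of $v,v'$, chosen arbitrarily for a zero vector. Then, uniformly in $\ell\le1$,*
$$|v'|=e^{X^0(\chi(y,u)+\chi(y',u'))/2}\Big(1+O\big(|X|(|X|^2+\ell+|v|)\big)\Big)|v|+O(|X|^{m+1}).$$

*Proof.* Put $\Theta_X=\Sigma_{-X}^{-1}\circ J\circ\Sigma_X$. This map is smooth and satisfies $\Theta_{-X}\circ\Theta_X=\mathrm{id}$. Write $\Theta_X(y,w)=(y',r)$, $y^+=\Phi_Xy$ and $b_X(y,u)=\langle u,\nabla_uF_X\rangle$.

*Step 1: linearisation.* We have $\Theta_X(y,0)=(y^+,e_X(y))$. The vector $e_X(y)$ is the difference of two small vectors at $y^+$ whose exponentials are $y$ and $\Phi_{-X}\Phi_Xy$. Hence $e_X=O(|X|^{m+1})$. By smoothness, the same holds for its $y$-derivatives.

Transport $r$ back to $y^+$ along $t\mapsto\exp_y(\xi_X+tw)$, and call the result $\hat r$. For $X=0$, we have $\hat r=-w$ exactly. Taylor's theorem in $w$ therefore gives
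$$\hat r=e_X+L_X(y)w+O(|X||w|^2) \tag{6}$$
for a linear map $L_X(y)$.

Let $P$ denote parallel transport along $t\mapsto\exp_y(t\xi_X)$. Let $Y$ be the Jacobi field along this geodesic with $Y(0)=0$ and $Y'(0)=w$. The Jacobi equation shows that $Y(1)$ and $Y'(1)$ both equal $Pw+O(|X|^2|w|)$. Since $\xi_{-X}=-F_X+O(|X|^2)$,
$$L_Xw=-Y'(1)-\nabla_{Y(1)}\xi_{-X}=-Pw+\nabla_{Pw}F_X+O(|X|^2|w|). \tag{7}$$

Next, work in a chart with a local orthonormal frame. Differentiate $\Theta_{-X}\circ\Theta_X=\mathrm{id}$ at $(y,0)$ in a fibre direction, and keep the fibre component. Every term other than $L_{-X}L_X$ is controlled by $e_{\pm X}$ and their $y$-derivatives. Thus
$$L_{-X}(y^+)L_X(y)=I+O(|X|^{m+1}). \tag{8}$$

*Step 2: cancellation to second order.* For a unit vector $u$, put $u^+=L_Xu/|L_Xu|$ and
$$\theta(X,y,u)=\tfrac12b_X(y,u)+\log|L_Xu|+\tfrac12b_X(y^+,u^+).$$
This function is smooth and even in $u$. By (7),
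$$(y^+,u^+)=(y,-u)+O(|X|),\qquad \log|L_Xu|=-b_X(y,u)+O(|X|^2).$$
Hence $\theta=\theta_2+O(|X|^3)$, where $\theta_2(X,y,u)$ is a quadratic form in $X$ that is even in $u$. In particular,
$$\theta(-X,y^+,u^+)=\theta_2(X,y,u)+O(|X|^3).$$
On the other hand, (8) and $b_{-X}=-b_X$ give
$$\theta(-X,y^+,u^+)=-\theta(X,y,u)+O(|X|^{m+1}).$$
So $\theta_2=0$, and $\theta=O(|X|^3)$.

*Step 3: the nonlinear step.* Put $N(y,w)=e^{b_X(y,w/|w|)/2}|w|$, with $N(y,0)=0$. This function is uniformly Lipschitz in $w$. Parallel transport over a distance $O(|w|)$ changes $b_X$ by $O(|X||w|)$.

Let $(y,w)=\Gamma_X(y,v)$. By (6),
$$N(y',r)=N(y^+,L_Xw)+O(|X|^{m+1}+|X||w|^2).$$
The definition of $\theta$ gives $N(y^+,L_Xw)=|w|\,e^{\theta-b_X(y,u)/2}$. Finally, $b^\ell_{F_X}=b_X+O(\ell|X|)$, so
$$|w|=|v|\,e^{b_X(y,u)/2+X^0\chi(y,u)/2+O(\ell|X|)},\qquad |v'|=N(y',r)\,e^{X^0\chi(y',u')/2+O(\ell|X|)}.$$
Combining these identities proves the lemma. ∎

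*Proof of Theorem 3.3.* While $y_j\in K$ and $|v_j|\le\Delta^2$, Lemma C.1 gives
$$|v_{j+1}|\le e^{\omega+C\Delta^3}|v_j|+C\Delta^{m+1}.$$
The bound follows by induction. The last claim holds because $y_{n+1}=\exp_{y_n}(\xi_{X_n}+w_n)$ and $|w_n|\le C|v_n|$. ∎

### C.2 The reverse sweep

*Proof of Proposition 3.2.* In $\mathbb R^d$, the map $J(y,v)=(y+v,-v)$ is an isometry for $\|\cdot\|$.

**(i)** Put $\varepsilon=(L+\gamma)|X^0|$. The increments $\xi_{\pm X}$ are $C\varepsilon$-Lipschitz, and hence so is $\Theta_X-J$.

The function $a_X$ is bounded by $C\varepsilon$. It is $C\varepsilon$-Lipschitz in $u$, and $C\varepsilon/\ell$-Lipschitz in $y$. Thus $(e^{a_X/2}-1)v$ is $C\varepsilon$-Lipschitz in $v$. It is also $C\varepsilon$-Lipschitz in $y$ when $|v|\le C\ell$.

To compare $\Gamma_X$ at a reference state and a perturbed state, first change $y$ at the reference value of $v$, and then change $v$. Both reference vectors in (2), namely $v$ and $r$, have length at most $C\ell$. Each of the three factors of $\Gamma_X\circ\Theta_X\circ\Gamma_X$ therefore enlarges the distance by a factor of at most $1+C\varepsilon$.

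**(ii)** Lemma C.1 gives
$$|v_{n+1}|=(1+O(h))|v_n|+O(\Delta^{m+1}).$$
Over $T/h$ steps, the additive terms total $O(\Delta^3\cdot\Delta^3/h)$. If $\Delta^3/h$ is small enough, induction shows that $|v_n|$ stays between fixed positive multiples of $\Delta^3$. In particular $|e_X|\le C|X||v|$, and (6) gives $r=-v+O(|X||v|)$. Every step is therefore smooth along the trajectory.

For $0<|v|\le1$, we have
$$D\Gamma_X=I+\sum_iX^iG_i(y,v/|v|,|v|)+O(|X|^2),\qquad D\Theta_X=J+\sum_iX^iH_i(y,v)+O(|X|^2).$$
The coefficients are bounded and Lipschitz, uniformly in $\ell$. The second factor $D\Gamma_X$ is evaluated at $(y+v,-v/|v|,|v|)+O(|X|)$. Consequently,
$$(D\Psi_X)^{-1}=J+\sum_iX^iB_i(y,v)+O(|X|^2),$$
with bounded $B_i$.

The reverse Jacobians satisfy $Q_{n+1}=Q_n(D\Psi_{X_n})^{-1}$. The increment $X_n$ is independent of the past, with $\mathbb EX_n=O(h)$ and $\mathbb E|X_n|^2=O(h)$. Expanding the squared Hilbert–Schmidt norm gives
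$$\mathbb E\|Q_{n+1}\|^2\le(1+Ch)\,\mathbb E\|Q_n\|^2,$$
which proves the claim. ∎

## Appendix D. Compact Auxiliary States

### D.1 Lifting a vector field

Let $G_1$ be the geodesic spray on $\mathcal E$, with $\sigma$ held constant, and let $G_2=\sigma G_1$. Their flows are geodesic steps. For a vector field $F$ on $\mathcal M$, define three fields that leave $y$ fixed:
$$V_1:\ (\dot v,\dot\sigma)=\big(F-\langle F,v\rangle v,\ -\langle F,v\rangle\sigma\big),\qquad V_2:\ (\dot v,\dot\sigma)=\big(\sigma F,\ -\langle F,v\rangle\big),\qquad V_3=\sigma V_2 .$$
All three are tangent to the fibres of $\mathcal E$, and their flows require only the vector $F(y)$.

Explicitly, write $v=cF/|F|+v^\perp$ with $v^\perp\perp F$. Put $\tau=t|F|$ and $\varrho=(c^2+\sigma^2)^{1/2}$. The time-$t$ flows are
$$V_1:\quad(c,\sigma,v^\perp)\mapsto\frac{(c\cosh\tau+\sinh\tau,\ \sigma,\ v^\perp)}{\cosh\tau+c\sinh\tau},$$
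$$V_2:\quad(c,\sigma)\mapsto(c\cos\tau+\sigma\sin\tau,\ \sigma\cos\tau-c\sin\tau),$$
$$V_3:\quad(c,\sigma)\mapsto\frac{\varrho\,(c\cosh\varrho\tau+\varrho\sinh\varrho\tau,\ \sigma)}{\varrho\cosh\varrho\tau+c\sinh\varrho\tau}.$$
The last two leave $v^\perp$ fixed. If $F(y)=0$, all three flows fix the point, and so does the third if $\varrho=0$.

**Lemma D.1.** *The field $W_F=[V_1,G_1]-[V_2,G_2]+[V_3,G_1]$ is linear in $F$ and satisfies $\pi_*W_F=F$.*

*Proof.* Linearity is clear. In local coordinates, $V_iy^j=0$, $G_1y^j=v^j$ and $G_2y^j=\sigma v^j$. The three brackets therefore project to
$$F-\langle F,v\rangle v,\qquad \sigma^2F-\langle F,v\rangle v,\qquad \sigma^2F .$$
Their alternating sum is $F$. ∎

### D.2 Product formulas

The following fact is standard, and we include its proof.

**Lemma D.2.** *Let $P$ be a Lie polynomial in letters $a_1,\dots,a_l$, and let $k\ge1$. Some finite product of factors $e^{ta_i}$, with $t$ real, equals $e^P$ modulo terms of degree greater than $k$.*

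*Proof.* Suppose that a product equals $e^P$ modulo degree at least $j$. The empty product does so for $j=1$. By the Baker–Campbell–Hausdorff formula, it equals $e^{P+Q}$ modulo degree greater than $j$, where $Q$ is a linear combination of iterated brackets of $j$ letters.

The exponential of any real multiple of such a bracket agrees, modulo degree greater than $j$, with the corresponding iterated group commutator. The multiple is absorbed into one letter. Appending these commutators for $-Q$ completes the induction. ∎

*Proof of Theorem 3.4.* Apply Lemma D.2 with $k=2p+1$ to the polynomial in five letters that defines $W_F$. The resulting product depends only on $p$.

For $X\ne0$, put $\varepsilon=|X|^{1/2}$. Substitute $\varepsilon G_1$, $\varepsilon G_2$ and $\varepsilon V_i$ for the letters, with the $V_i$ built from $F_{X/|X|}$. Let $\Omega_X$ be the composition of the corresponding flows, applied in the order of the factors. These flows exist globally, because $\mathcal M$ is complete and the fibres are compact. The inverse of $\Omega_X$ is obtained by reversing the order and the signs.

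The composition is smooth in $\varepsilon$, in the unit vector $X/|X|$ and in the state. Its Taylor series in $\varepsilon$, acting on functions, is the product of exponentials from Lemma D.2. Through degree $2p+1$, it therefore agrees with the time-one flow of
$$\varepsilon^2W_{F_{X/|X|}}=W_{F_X}.$$
The set $\pi^{-1}(K)$ is compact. On it, $\Omega_X$ thus differs from that flow by $O(\varepsilon^{2p+2})=O(|X|^{p+1})$ in $C^1$. In the same way, $\Omega_{-X}^{-1}$ approximates the same flow to the same order.

Define
$$\Psi_X=\Omega_{X/2}\circ\Omega_{-X/2}^{-1},\qquad \Psi_0=\mathrm{id}.$$
Then $\Psi_X^{-1}=\Omega_{-X/2}\circ\Omega_{X/2}^{-1}=\Psi_{-X}$, which is (i). Each of the two factors approximates the time-$\frac12$ flow of $W_{F_X}$, which gives (iii) with $W_i=W_{f_i}$. By Lemma D.1, the flow of $W_{F_X}$ projects exactly onto that of $F_X$. This gives (ii). ∎
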